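# Long Finite Rateless Codes Beat Infinite Ones in Multiuser Downlinks with Clarke Fading and No CSI

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rateless codes let a base station operate without channel state information (CSI). For i.i.d. fading, Sun, Koksal, Lee, and Shroff showed that an average block-size $L$ costs $O(1/L)$ in utility relative to infinite block-size codes. We ask *whether infinite block-size remains the best choice when the fading has memory*. We assume known channel statistics, a smooth and bounded mutual information, and at least two backlogged receivers, all served at the infinite block-size optimum. Under Clarke's model with a fixed Doppler frequency below half the slot rate, every sufficiently large $L$ is strictly better than $L=\infty$. Up to logarithmic factors, the optimal advantage is $L^{-1/2}$ for Rayleigh fading and $L^{-1/4}$ for Rician fading. It comes from ordinary acknowledgments alone, and it is polynomially larger than the value of an exact channel sample every $L$ slots. For Rician moving-average fading with positive coefficients of order $j^{-\gamma}$, the optimal advantage is $\Theta(L^{1/2-\gamma})$ when $1/2<\gamma<3/2$. For $\gamma\ge 3/2$, the two utilities differ by at most $L^{-1+o(1)}$.

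## I. Introduction

Multiuser diversity comes from serving each receiver when its channel is strong, and it is normally paid for with CSI feedback. Rateless codes allow a much leaner link. The transmitter keeps sending coded packets until the receiver decodes and returns a single acknowledgment (ACK).

Sun, Koksal, Lee, and Shroff [1] formulated downlink utility maximization for such codes with a prescribed average block-size $L$. For i.i.d. fading, they proved that infinite block-size codes give an upper bound, and that this bound can be approached within $O(1/L)$. The loss is the unused mutual information in the last packet of each codeword. Multicast traffic is treated in [2], again for i.i.d. fading. The simulations in [1] use autoregressive fading and keep the same benchmark. This raises a question: *is infinite block-size still the ceiling when the channel has memory?*

It is well known that ACKs can exploit channel memory. Scheduling from ARQ feedback was studied for two-state Markov channels in [3]–[5], and for OFDMA with Markov fading in [6]. In those works, each packet produces feedback. Here the fading process is fixed and $L$ grows, so one codeword spans arbitrarily many coherence times. One might expect each ACK to help for about one coherence time, which would change only the constant in the $1/L$ term.

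This expectation fails for Clarke's model [7], the standard model of mobile fading. An ACK reports on a *sum* of mutual informations, taken over slots that the scheduler chose. A well-chosen sum is weakly correlated with order $L$ future slots, and these correlations add up to far more than one wasted packet.

Two difficulties arise in the analysis. First, codewords end at channel-dependent times, which can bias the throughput. Second, Clarke fading is band-limited and hence predictable from its past, so revealing the past to the transmitter gives no useful upper bound. The contributions, under the assumptions of Section II, are as follows.

- We give a scheme that meets the block-size constraint of [1] exactly and respects the message-size cap used there. Under Clarke fading, it exceeds the infinite block-size utility by $\Omega((L\log L)^{-1/2})$ in the Rayleigh case and by $\Omega(L^{-1/4})$ in the Rician case.
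- We prove that no policy improves these orders by more than logarithmic factors. Exact channel samples every $L$ slots are worth only about the squares of these gains.
- For Rician moving-average fading with positive coefficients of order $j^{-\gamma}$, we find the exact order $L^{1/2-\gamma}$ for $1/2<\gamma<3/2$. The polynomial advantage over $1/L$ disappears at $\gamma=3/2$. In particular, it can persist when the autocorrelation is summable.

## II. Problem Formulation

### A. Channels and Rateless Codes

One transmitter serves $S\ge2$ backlogged receivers in slotted time. Identifying $\mathbb C$ with $\mathbb R^2$, let

$$h_s[t]=\bar h_s+\sigma_s g_s[t],\qquad \sigma_s>0 .$$

The $2S$ real coordinates of $g_1,\dots,g_S$ are independent, centered, stationary Gaussian processes with autocorrelation $r$, where $r(0)=1$. The fading is *Rician* if all $\bar h_s>0$, and we then set $k=1$. It is *Rayleigh* if all $\bar h_s=0$, and we then set $k=2$.

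A packet sent with power $P$ supplies mutual information $I(P|h_s[t]|^2)$. As in [1], this quantity is bounded, and we choose units so that $I<1$. We assume that $I$ is concave and strictly increasing with $I(0)=0$, and that $h\mapsto I(|h|^2)$ is $C^2$ with bounded first and second derivatives. An example is a multiple of $\log(1+x/(1+\varepsilon_0x))$ with $\varepsilon_0>0$, which models a limited dynamic range. Write

$$\phi_s(g,P)=I(P|\bar h_s+\sigma_sg|^2),\qquad \mu_s(P)=E\phi_s(g_s[0],P).$$

In slot $t$, the transmitter serves at most one receiver $s[t]$, with power $P[t]$. Each receiver has at most one codeword in progress, whose message size $M\ge0$ is fixed before its first packet. The receiver sends an ACK as soon as the accumulated mutual information reaches $M$. As in [1], an empty message takes one packet.

A policy knows the channel statistics. Its decisions depend only on past ACKs and on private randomness $R$.

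### B. Fading Correlation

We consider two models.

- *Clarke fading:* $r(j)=J_0(\omega j)$, with a fixed normalized Doppler frequency $0<\omega<\pi$.
- *Moving-average fading:* $g_s[t]=\sum_{j\ge0}\psi_j\xi_s[t-j]$, where the $\xi_s[t]$ are i.i.d. standard Gaussian vectors. The coefficients are real, $\sum_j\psi_j^2=1$, and $|\psi_j|\le C(1+j)^{-\gamma}$ for some $\gamma>1/2$.

Throughout, $c$ and $C$ denote positive constants that do not depend on $L$. Both models have a spectral density, are mixing, and satisfy

$$|r(j)|\le C(1+|j|)^{-\beta}\quad\text{for some }\beta\in(0,1).\tag{1}$$

### C. Utility Maximization Problem

Let $L_s[i]$ be the number of packets in the $i$th codeword of receiver $s$. Following [1], we require, with probability 1,

$$0\le P[t]\le P_{peak},\qquad \limsup_{T\to\infty}\frac1T\sum_{t=1}^TP[t]\le P_{av},\tag{2}$$

$$\lim_{m\to\infty}\frac1m\sum_{i=1}^mL_s[i]=L\quad\text{for all }s.\tag{3}$$

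A policy *delivers* $x_s$ if the lower time average of the information decoded by receiver $s$ is almost surely at least $x_s$. The utilities $U_s$ are concave and $C^1$ on $[0,\infty)$, with $U_s'>0$. Let $U^*(L)$ be the supremum of $\sum_sU_s(x_s)$ subject to (2) and (3).

Infinite block-size codes waste no mutual information and generate no ACKs. Their utility, which is the benchmark of [1] without CSI, is

$$U^*(\infty)=\max\Big\{\sum_sU_s(\pi_s\mu_s(P_s)):\ \pi_s\ge0,\ \sum_s\pi_s\le1,\ 0\le P_s\le P_{peak},\ \sum_s\pi_sP_s\le P_{av}\Big\}.\tag{4}$$

We assume that some maximizer has $\pi_s>0$ and $P_s>0$ for all $s$. By concavity, this holds for identical receivers. Fix such a maximizer, and put $\mu_s=\mu_s(P_s)\in(0,1)$ and $X_s[t]=\phi_s(g_s[t],P_s)$. We study

$$\Delta(L)=U^*(L)-U^*(\infty).$$

## III. Cross-layer Network Control

### A. Network Control Algorithm

The scheme works in frames. In each frame, one data codeword, called the *probe*, is sent to receiver 1 on a set of slots $A$. Its ACK decides who receives a later set $B$. Near the end of the frame, the message sizes shrink so that every codeword finishes in time for the next probe.

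Let $n=\lfloor L/2\rfloor$. The sets $A\subseteq\{1,\dots,n\}$ and $B\subseteq\{2n+1,\dots,3n\}$ have at least $cn$ elements each, and will be chosen in Step Two. Fix $\eta\in(0,1)$ and large constants $a,b$, and put

$$\nu=1-\frac\beta4,\quad N=\lceil aL\rceil,\quad q=\Big\lceil\frac{2N}{L-1}\Big\rceil,\quad V_n=n\sum_{|j|<n}|r(j)|^k,\quad w=b\sqrt{V_n}.$$

Then $q=O(1)$, and $w=o(n)$ by (1). A frame has $N$ data slots, followed by $q$ padding slots for each receiver. For each frame, draw an independent dither $\Theta$, uniform on $[-w,w]$, and define

$$Z=\sum_{t\in A}(X_1[t]-\mu_1),\quad Y=\sum_{t\in B}(X_1[t]-\mu_1),\quad D=1_{\{Z\ge\Theta\}},\quad p=ED.$$

Let $W_s$ be the number of packets sent to receiver $s$ so far, minus $L$ times the number of its ACKs. At ACK times, this is the block-size virtual queue of [1].

**Probe-and-Schedule Algorithm (PSA):**

- **Scheduling and power.** Give $A$ to receiver 1, and give $\{1,\dots,3n\}\setminus(A\cup B)$ to receiver 2. Give $B$ to receiver 1 if this frame's probe was sent and acknowledged by slot $n$, and to receiver 2 otherwise. Assign the remaining data slots by a fixed table, leaving any surplus idle. Choose the table so that receiver $s$ has between $\pi_sN-2$ and $\pi_sN-1$ slots in total, when $B$ is counted with weight $p$ for receiver 1 and $1-p$ for receiver 2. Data packets for receiver $s$ use power $P_s$.
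- **Encoding control.** In a data slot of receiver $s$, continue its current codeword if there is one. Otherwise:
  - In the first slot of $A$, start the probe, with message size $\mu_1|A|+\Theta$.
  - In any other slot, let $m$ be the number of data slots left for $s$ in this frame, including the present one. If $m\ge L^\eta$, start a message of size $\min\{L,\ \mu_sm-m^\nu\}$. If $m<L^\eta$, stay silent.
- **Block-size control.** In a padding slot of receiver $s$, send an empty message at zero power if $W_s>0$ and $s$ has no codeword in progress. Otherwise stay silent.

For large $a$ and $L$, the table exists and gives each receiver at least $\pi_sN/2\ge2L/\mu_s$ slots. Hence, until the owner of $B$ is known, the minimum above equals $L$ for either owner, and the algorithm is causal. All message sizes lie in $[0,L]$. In our units, $L$ is the cap $M_{\max}$ of [1].

### B. Performance Analysis

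*Step One* shows that PSA is feasible and expresses its throughput through $E[DY]$. *Step Two* bounds $E[DY]$ from below. *Step Three* bounds the utility of every policy. All statements are for sufficiently large $L$.

We use three standard facts. Let $g$ be a centered Gaussian vector with covariance $\Sigma$, and write $\|y\|_\Sigma^2=y^{\mathsf T}\Sigma y$.

**(G1)** *Poincaré inequality and concentration* [8]. For Lipschitz $F$, we have $\operatorname{Var}F(g)\le E\|\nabla F(g)\|_\Sigma^2$. If $\|\nabla F\|_\Sigma\le\ell$, then $Ee^{\theta(F-EF)}\le e^{\theta^2\ell^2/2}$ for all real $\theta$.

**(G2)** *Covariance identity* [9]. Let $g^z=zg+\sqrt{1-z^2}\,g'$, where $g'$ is an independent copy of $g$. For Lipschitz $F$ and $G$,

$$\operatorname{Cov}(F(g),G(g))=\int_0^1E\big[\nabla F(g)^{\mathsf T}\Sigma\,\nabla G(g^z)\big]\,dz.$$

**(G3)** *Mehler's formula* [10]. We have $\operatorname{Cov}(X_1[0],X_1[j])=\sum_{i\ge1}\kappa_ir(j)^i$, where $\kappa_i\ge0$ is the squared norm of the degree-$i$ Hermite component of $\phi_1(\cdot,P_1)$.

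#### 1) Step One

Call a frame *good* if the following holds for every receiver $s$ and both possible owners of $B$. Every run $\mathcal E$ of $m\ge L^\eta$ consecutive entries in the list of data slots of $s$ satisfies

$$\Big|\sum_{t\in\mathcal E}(X_s[t]-\mu_s)\Big|\le m^\nu .\tag{5}$$

This event depends only on the channels in that frame.

**Lemma 1.** *A frame is good with probability $1-O(L^{-10})$. Suppose that receiver $s$ gets $m_s$ data slots in a good frame. Whatever the state at the start of the frame:*

1. *the receiver has no codeword in progress after the data slots;*
2. *fewer than $L^\eta$ of its data slots are silent;*
3. *it sends at most $C_0+(\mu_sm_s+m_s^\nu)/L$ ACKs in the data slots, where $C_0$ depends only on $\nu$ and $\eta$.*

*Proof.* By (1), the sum $F$ in (5) satisfies

$$\|\nabla F\|_\Sigma^2\le C\sum_{t,t'\in\mathcal E}|r(t-t')|\le Cm^{2-\beta}.$$

By (G1), inequality (5) fails with probability at most $2\exp(-cm^{\beta/2})$. A union bound over $O(N^2)$ runs proves the probability estimate.

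An inherited codeword or a probe is served from the receiver's first slot, and it needs at most $L\le\mu_sm_s-m_s^\nu$ units. Any other codeword starts with $m\ge L^\eta$ slots left and needs at most $\mu_sm-m^\nu$ units. By (5), all of them finish within the frame. This proves 1), and 2) follows from the encoding rule.

For 3), at most $(\mu_sm_s+m_s^\nu)/L$ codewords started in the frame have size $L$. Call a newly started codeword *short* if it is not the probe and has size below $L$. A short codeword starts with $m\le2L/\mu_s\le L^2$ slots left.

Suppose that it leaves $m'\ge L^\eta$ slots. By (5), these slots carry at most $2m^\nu$ units and at least $\mu_sm'-m^\nu$ units. Therefore

$$m'\le3m^\nu/\mu_s\le m^{(1+\nu)/2}.$$

The $(i+1)$th short codeword can thus start only if $2((1+\nu)/2)^i\ge\eta$. This bounds their number. ∎

**Theorem 1.** *If $a$ is a sufficiently large constant, PSA satisfies (2) and (3) and delivers*

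$$x_s\ge\pi_s\mu_s+1_{\{s=1\}}\frac{E[DY]}{N+Sq}-CL^{\eta-1}.\tag{6}$$

*Proof.* We first check (3). The data slots of any frame change $W_s$ by an amount in $[-NL,N]$. By Lemma 1, in a good frame they raise it by at least

$$(1-\mu_s)m_s-m_s^\nu-L^\eta-C_0L\ge L,$$

provided that $a$ is large. This gives two drift bounds.

- If $W_s>0$ throughout a frame, its increment is at most $N-q(L-1)\le-N$ when the frame is good, and at most $N$ otherwise.
- If $W_s\le0$ throughout a frame, its increment is at least $L$ when the frame is good, and at least $-NL$ otherwise.

The upper bounds in the first item form a bounded stationary ergodic sequence $(y_l)$ with negative mean. The ergodic theorem gives $\max_{0\le i\le j}\sum_{l=i+1}^jy_l=o(j)$ almost surely. We sum from the last frame in which $W_s$ was nonpositive at some time. At the end of that frame $W_s\le N$, so $W_s^+=o(t)$.

The lower bounds in the second item have positive mean, and the same argument gives $W_s^-=o(t)$. Since the number of packets sent to $s$ grows linearly, (3) follows.

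Call a frame *clean* if both it and its predecessor are good. The other frames have density $O(L^{-10})$. In a clean frame the probe is sent, and receiver 1 gets $B$ exactly when $D=1$. Receiver $s$ therefore averages at most $\pi_sN-1+O(NL^{-10})\le\pi_sN$ data slots per frame. This proves (2).

Let $Q_s$ be the sum of $X_s[t]$ over the data slots of $s$ when $B$ is assigned according to $D$. These variables are stationary and ergodic across frames. Since $D$ is independent of the channel of receiver 2,

$$EQ_s=\pi_s\mu_sN+1_{\{s=1\}}E[DY]+O(1).$$

A clean frame contains $O(1)$ codewords, and each wastes at most one unit. Receiver $s$ therefore decodes at least $Q_s-L^\eta-O(1)$ in it. The ergodic theorem now gives (6). ∎

#### 2) Step Two

The dither makes the conditional mean of $D$ a clipped linear function of $Z$. The correlation coefficient of $Z$ and $Y$ can tend to zero, so Cauchy–Schwarz alone does not control the clipping error. The next lemma shows that this error is nevertheless a small fraction of the covariance.

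**Lemma 2.** *Suppose that $cr_n\le r(t'-t)\le Cr_n$ for all $t\in A$ and $t'\in B$, where $r_n>0$. In the Rayleigh case, suppose also that $\sum_{|j|<3n}|r(j)|\le Cnr_n$. If $b$ is a sufficiently large constant, then*

$$E[DY]\ge c\,n^2r_n^k/\sqrt{V_n}.$$

*Proof.* See Appendix A. ∎

**Theorem 2.** *With suitable parameters, PSA attains the following lower bounds.*

1. *For Rayleigh Clarke fading, $\Delta(L)\ge c(L\log L)^{-1/2}$.*
2. *For Rician Clarke fading, $\Delta(L)\ge cL^{-1/4}$.*
3. *For Rician moving-average fading with $\psi_j\asymp(1+j)^{-\gamma}$ and $1/2<\gamma<3/2$, we have $\Delta(L)\ge cL^{1/2-\gamma}$.*

*Proof.* Each $U_s'$ is bounded above and away from zero on $[0,1]$. Whenever Lemma 2 applies, Theorem 1 therefore gives

$$\Delta(L)\ge c\,nr_n^k/\sqrt{V_n}-CL^{\eta-1}.\tag{7}$$

In each case below, a small $\eta$ makes the last term negligible.

*Clarke fading.* The correlation oscillates:

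$$J_0(x)=\sqrt{2/(\pi x)}\,\cos(x-\pi/4)+O(x^{-3/2}).$$

We align $A$ and $B$ with this oscillation. Divide the circle into 51 equal arcs, each shorter than $1/8$. One arc contains $\omega t \bmod 2\pi$ for at least $n/51$ values $t\in\{1,\dots,n\}$. Let $A$ consist of these values, and let $\zeta_0$ be the center of the arc. Put

$$y_t=\cos(\omega t-\zeta_0-\pi/4),\qquad B=\{t\in(2n,3n]:y_t\ge1/8\}.$$

Because $0<\omega<\pi$, summing geometric series over $(2n,3n]$ gives $\sum y_t=O(1)$ and $\sum y_t^2=n/2+O(1)$, uniformly in $\zeta_0$. Hence

$$|B|+\frac n8\ge\sum y_t^+\ge\frac12\sum(y_t^2+y_t)=\frac n4-O(1),$$

so $|B|\ge cn$.

For $t\in A$ and $t'\in B$, we have $n<t'-t<3n$ and $\cos(\omega(t'-t)-\pi/4)\ge1/16$. Lemma 2 thus applies with $r_n=n^{-1/2}$. Moreover, $V_n=O(n\log n)$ for $k=2$, and $V_n=O(n^{3/2})$ for $k=1$. Substitution in (7) proves 1) and 2).

*Moving-average fading.* Take $A$ and $B$ to be the full intervals. Let $\Psi_j=\sum_{i\le j}\psi_i$, and note that $\Psi_j\ge c(1+j)^{1-\gamma}$. Splitting $r(j)=\sum_i\psi_i\psi_{i+j}$ at $i=j$ gives

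$$r(j)\asymp(1+j)^{-\gamma}\Psi_j .$$

Since $\Psi_{3n}\le C\Psi_n$, we may take $r_n=n^{-\gamma}\Psi_n$. Also, $V_n\le Cn\Psi_n^2$. Then (7) proves 3). ∎

#### 3) Step Three

Consider any feasible policy, with no cap on its message sizes. Let $K_T$ be the total number of ACKs in the first $T$ slots. By (3) and Fatou's lemma for bounded variables,

$$\limsup_{T\to\infty}EK_T/T\le1/L.\tag{8}$$

Define the *selection gain* of receiver $s$ by

$$e_t=1_{\{s[t]=s\}}\big(\phi_s(g_s[t],P[t])-\mu_s(P[t])\big),\qquad G_s=\limsup_{T\to\infty}\frac1T\sum_{t=1}^TEe_t .$$

**Lemma 3.** *Every policy satisfying (2) has $\sum_sU_s(x_s)\le U^*(\infty)+\sum_sU_s'(0)G_s^+$.*

*Proof.* Pass to a subsequence of horizons along which the expected time share and the expected energy per slot of each receiver converge, say to $\pi_s'$ and $\pi_s'P_s'$. By (2) and Fatou's lemma, these values are feasible in (4).

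Decoded information never exceeds accumulated mutual information. Fatou's lemma and the concavity of $\mu_s(\cdot)$ therefore give $x_s\le\pi_s'\mu_s(P_s')+G_s$. The concavity of $U_s$ completes the proof. ∎

For Clarke fading, we bound $G_s$ through the entropy of the ACK sequence.

**Theorem 3.** *For Clarke fading,*

$$\frac{c}{\sqrt{L\log L}}\le\Delta(L)\le\frac{C\log L}{\sqrt L}\qquad\text{(Rayleigh)},$$

$$cL^{-1/4}\le\Delta(L)\le C\Big(\frac{\log L}{L}\Big)^{1/4}\qquad\text{(Rician)}.$$

*Proof.* The lower bounds are in Theorem 2. For the upper bounds, see Appendix B. ∎

For moving-average fading, we use instead the fact that the transmitter can revise its plan only when an ACK arrives.

**Theorem 4.** *Consider moving-average fading.*

1. *If the fading is Rician, $\psi_j\asymp(1+j)^{-\gamma}$, and $1/2<\gamma<3/2$, then $\Delta(L)=\Theta(L^{1/2-\gamma})$.*
2. *If $|\psi_j|\le C(1+j)^{-3/2}$, then for both Rayleigh and Rician fading,*
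$$-C/L\le\Delta(L)\le C(\log L)^{5/2}/L.$$

*Proof.* See Appendix C. ∎

Part 2) includes first-order autoregressive fading, the correlation model simulated in [1]. Without CSI, the $1/L$ scale therefore survives for that model up to logarithms, although it fails for Clarke's.

## IV. Comparison with Reference Strategies

We compare ordinary ACKs with two richer forms of feedback. The comparisons are analytical and asymptotic, and we have not optimized the constants.

The first reference is *periodic CSI*. For integer $L$, the transmitter is told the exact values $h_s[t]$ for all $s$ and all $t\in L\mathbb Z$, including future ones. It has no other feedback, obeys (2), and is credited with all the mutual information it sends.

**Theorem 5.** *Under Clarke fading, periodic CSI yields utility at most*

$$U^*(\infty)+C(\log L/L)^{k/2}.$$

*Proof.* See Appendix D. ∎

Up to logarithmic factors, the gains over $U^*(\infty)$ compare as follows.

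| Clarke fading | One ACK per $L$ packets | Exact CSI every $L$ slots |
|---|---|---|
| Rayleigh | $L^{-1/2}$ | at most $L^{-1}$ |
| Rician | $L^{-1/4}$ | at most $L^{-1/2}$ |

The intuition is that a single sample is dominated by components that soon decorrelate. A long codeword averages these out and retains the narrow spectral components that persist.

The second reference lets the receivers design their feedback freely. Appendix B uses only the fact that the feedback has entropy $O(\log L/L)$ per slot. The upper bounds of Theorem 3 therefore hold for every such feedback scheme, even one computed from future channel states.

Similarly, Appendix C remains valid if each ACK carries the entire past of all the channels. In the setting of Theorem 4, part 1), this extra information improves the gain by at most a constant factor.

## V. Conclusion

In a multiuser downlink without CSI, the end of a rateless codeword wastes part of a packet but also measures the channel. Under the assumptions of Section II, the measurement is worth polynomially more than the waste for Clarke fading. The optimal utility then approaches the infinite block-size value from above, with exponent $1/2$ for Rayleigh fading and $1/4$ for Rician fading. For Rician moving averages with positive power-law coefficients, this polynomial advantage holds precisely when the decay exponent is below $3/2$. The logarithmic factors in Theorem 3 remain open.

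## Appendix A: Proof of Lemma 2

Write $\phi=\phi_1(\cdot,P_1)$ and $g_t=g_1[t]$. We first show that $k$ is the Hermite rank of $\phi$, the index that governs sums of functions of long-memory Gaussian processes [11].

In the Rician case, $\phi(x,y)>\phi(-x,y)$ for $x>0$, so $\kappa_1>0$. In the Rayleigh case, $\phi$ is even and strictly increasing in $|g|^2$, so $\kappa_1=0$ and $\kappa_2>0$. Also, $\sum_i\kappa_i=\operatorname{Var}X_1[0]\le1$. All correlations between $A$ and $B$ are positive, so (G3) gives

$$\operatorname{Var}Z\le V_n,\qquad \operatorname{Cov}(Z,Y)\ge c_1n^2r_n^k,\tag{9}$$

where $c_1>0$ does not depend on $b$.

Let $\bar Z$ be $Z$ clipped to $[-w,w]$. Averaging over $\Theta$ gives

$$E[DY]=\frac{\operatorname{Cov}(\bar Z,Y)}{2w}.\tag{10}$$

The gradient of $Z-\bar Z$ is $1_{\{|Z|>w\}}\nabla Z$ almost everywhere, and $\Pr\{|Z|>w\}\le b^{-2}$ by (9). Hence (G2) and Cauchy–Schwarz give

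$$|\operatorname{Cov}(Z-\bar Z,Y)|\le\frac1b\sup_{0\le z\le1}\|\Gamma_z\|_2,\qquad \Gamma_z=\sum_{t\in A,\,t'\in B}r(t'-t)\,\nabla\phi(g_t)\cdot\nabla\phi(g^z_{t'}).\tag{11}$$

We claim that $\|\Gamma_z\|_2\le Cn^2r_n^k$. For $k=1$, this holds because $\nabla\phi$ is bounded.

For $k=2$, the function $\nabla\phi$ is odd, so $\nabla\phi(g_t)$ has mean zero. By (G2),

$$|E[\nabla\phi(g_t)\cdot\nabla\phi(g_{t'}^z)]|\le C|r(t'-t)|,$$

and thus $|E\Gamma_z|\le Cn^2r_n^2$.

To bound the variance, put $\Lambda=\sum_{|j|<3n}|r(j)|$. The covariance matrix of $((g_t)_{t\in A},(g_{t'}^z)_{t'\in B})$ has operator norm at most $\Lambda$. The gradient of $\Gamma_z$ with respect to $g_t$ is

$$\nabla^2\phi(g_t)\sum_{t'\in B}r(t'-t)\nabla\phi(g_{t'}^z).$$

The sum is centered, so by (G1) its second moment is at most $C\Lambda nr_n^2$. The same bound holds with $A$ and $B$ exchanged. A second application of (G1) gives

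$$\operatorname{Var}\Gamma_z\le C\Lambda^2n^2r_n^2\le Cn^4r_n^4,$$

which proves the claim.

For large $b$, the error in (11) is at most half of the lower bound in (9). The lemma now follows from (10). ∎

## Appendix B: Proof of Theorem 3

Fix a receiver and drop its index. We begin with two inequalities.

*Smoothing.* Split a standard Gaussian vector in $\mathbb R^2$ as $u+v$, where $u$ and $v$ are independent, centered, isotropic Gaussians with coordinate variances $\epsilon$ and $1-\epsilon$. Let $\bar\phi(x,P)=E\phi(x+v,P)$. Uniformly in $P$ and $\epsilon$,

$$|\nabla\bar\phi(x,P)|\le C|x|^{k-1},\qquad |\bar\phi(x,P)-\mu(P)|\le C(|x|^k+\epsilon^{k/2}).\tag{12}$$

The first bound with $k=1$ holds for both kinds of fading, because $\nabla\phi$ is bounded. For Rayleigh fading it also holds with $k=2$, because $\bar\phi$ is even and has a bounded Hessian. The second bound follows by integration, since $\mu(P)=E\bar\phi(u,P)$.

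*Second-order concentration.* Let $F$ be a $C^2$ function of a standard Gaussian vector, with $\|\nabla^2F\|\le\ell$. Then

$$\log Ee^{\theta(F-EF)}\le1+3\theta^2E|\nabla F|^2\qquad\text{for }0<\theta\le1/(\pi\ell).\tag{13}$$

Bounds of this kind are known [12], and we include a short derivation. With $J=|\nabla F|$, the Maurey–Pisier inequality [13] states that

$$Ee^{\theta(F-EF)}\le Ee^{\pi^2\theta^2J^2/8}.$$

The function $J$ is $\ell$-Lipschitz. Let $\chi$ be an independent standard normal variable, and let $y=\pi^2\theta^2/4$. By (G1),

$$Ee^{y(J-EJ)^2}=Ee^{\sqrt{2y}\,\chi(J-EJ)}\le(1-2y\ell^2)^{-1/2}\le\sqrt2 .$$

Together with $J^2\le2(EJ)^2+2(J-EJ)^2$, this proves (13).

*Splitting the spectrum.* With respect to $d\zeta/2\pi$, Clarke's spectral density is

$$f(\zeta)=2(\omega^2-\zeta^2)^{-1/2}1_{\{|\zeta|<\omega\}}.$$

The set $\{f>y\}$ has measure $O(y^{-2})$. Hence, for $\lambda\ge2$,

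$$\int_{f>\lambda}f=O(1/\lambda),\qquad\int\min(f,\lambda)^2=O(\log\lambda).\tag{14}$$

As in reverse water-filling, realize $g=u+v$ with independent processes of spectral densities $(f-\lambda)^+$ and $\min(f,\lambda)$. The coordinate variance of $u$ is $\epsilon=O(1/\lambda)$. Every finite covariance matrix of $v$ has norm at most $\lambda$. By Parseval's identity, its autocorrelation satisfies $\sum_jr_v(j)^2=O(\log\lambda)$.

Let $\mathbf a\in\{0,1\}^T$ mark the slots that contain an ACK. Subadditivity of entropy, concavity, and (8) give

$$\limsup_{T\to\infty}H(\mathbf a)/T\le\rho:=\log(eL)/L .$$

Given $R$, each word $\alpha\in\{0,1\}^T$ determines the slots $\mathcal E_\alpha$ of our receiver and their powers $P_t^\alpha$. (Define the policy arbitrarily on impossible histories.) Put

$$F_\alpha=\sum_{t\in\mathcal E_\alpha}\big(\phi(u_t+v_t,P_t^\alpha)-\bar\phi(u_t,P_t^\alpha)\big).$$

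Each $F_\alpha$ is centered given $(R,u)$. By (12),

$$\sum_{t\le T}Ee_t\le CT\lambda^{-k/2}+EF_{\mathbf a}.\tag{15}$$

We now use the selection-bias argument of Russo and Zou [14]. Suppose that $\log E[e^{\theta F_\alpha}\mid R,u]\le\Xi(u)$ for every $\alpha$. With $p_\alpha=\Pr\{\mathbf a=\alpha\}$,

$$E\big[p_{\mathbf a}e^{\theta F_{\mathbf a}-\Xi}\big]\le\sum_\alpha p_\alpha Ee^{\theta F_\alpha-\Xi}\le1.$$

Jensen's inequality then gives

$$\theta\,EF_{\mathbf a}\le H(\mathbf a)+E\Xi .\tag{16}$$

*Rician fading.* By (G1), we may take $\Xi=C\theta^2\lambda T$. Then (15) and (16) yield

$$G_s\le C\lambda^{-1/2}+\rho/\theta+C\theta\lambda .$$

The choices $\lambda=\rho^{-1/2}$ and $\theta=\rho^{3/4}$ give $G_s\le C\rho^{1/4}$.

*Rayleigh fading.* Condition on $(R,u)$, and write $(v_t)_{t\le T}=\Sigma^{1/2}\xi$ with $\xi$ standard Gaussian. The Hessian of $F_\alpha$ in $\xi$ has norm at most $C\lambda$.

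Let $y_t=1_{\{t\in\mathcal E_\alpha\}}\nabla\phi(u_t+v_t,P_t^\alpha)$. By (12), its conditional mean has norm at most $C|u_t|$. By (G2), the conditional covariances between coordinates of $y_t$ and $y_{t'}$ are at most $C|r_v(t-t')|$ in absolute value. Therefore

$$E\big[|\nabla_\xi F_\alpha|^2\mid R,u\big]=\sum_{t,t'}r_v(t-t')\,E[y_t\cdot y_{t'}\mid R,u]\le C\lambda\sum_{t\le T}|u_t|^2+CT\log\lambda .$$

This bound does not depend on $\alpha$, and its expectation is $O(T\log\lambda)$. Apply (13) with $\theta=c/\lambda$. Then (15) and (16) give

$$G_s\le C\Big(\frac1\lambda+\lambda\rho+\frac{\log\lambda}{\lambda}\Big).$$

The choice $\lambda=\sqrt L$ gives $G_s\le C\log L/\sqrt L$. Lemma 3 completes both cases. ∎

## Appendix C: Proof of Theorem 4

*Upper bounds.* Fix a receiver, and put

$$\delta(j)=\Big(\sum_{i\ge j}\psi_i^2\Big)^{1/2},\qquad d(\ell)=\sum_{j=1}^\ell\delta(j).$$

Let $\ell_0$ be the largest power of two not exceeding $L$. Since $|e_t|\le1$, it suffices to consider horizons $T$ divisible by $\ell_0$. Divide the horizon into intervals of length $\ell_0$, and bisect these repeatedly down to single slots.

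For such an interval $J$, let $\mathcal F_J$ be generated by $R$ and by the innovations of all receivers before $J$. The *plan of $J$* consists of the decisions that the policy would make during $J$ if no ACK arrived in $J$. It is $\mathcal F_J$-measurable.

Let $e_t^J$ be $e_t$ evaluated with these decisions and the actual channel. For a dyadic interval $J'\subseteq J$, define

$$\mathcal V(J,J')=E\Big[\sum_{t\in J'}e_t^J\,\Big|\,\mathcal F_{J'}\Big].$$

Let $u_j$ be the conditional mean, given $\mathcal F_{J'}$, of $g$ in the $j$th slot of $J'$. It is Gaussian with coordinate variance $\delta(j)^2$, and the prediction error is independent of $\mathcal F_{J'}$. By (12) with $k=1$,

$$|\mathcal V(J,J')|\le\Phi(J'):=C\sum_{j=1}^{|J'|}\big(|u_j|+\delta(j)\big).$$

Gaussian moment bounds and Minkowski's inequality give

$$\|\Phi(J')\|_m\le C\sqrt m\,d(|J'|)\qquad\text{for real }m\ge1.\tag{17}$$

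Set $\mathcal V(J)=E\mathcal V(J,J)$. For a single slot, $\mathcal V(\{t\})=Ee_t$.

Now let $J$ have halves $J_0$ and $J_1$. The plans of $J$ and $J_0$ always agree on $J_0$. The plans of $J$ and $J_1$ agree on $J_1$ unless an ACK occurs in $J_0$, and that event belongs to $\mathcal F_{J_1}$. Hence

$$\mathcal V(J_0)+\mathcal V(J_1)-\mathcal V(J)=E\big[\mathcal V(J_1,J_1)-\mathcal V(J,J_1)\big]\le2E\big[1_{\{\text{ACK in }J_0\}}\Phi(J_1)\big].\tag{18}$$

Sum (18) over the intervals with $|J_0|=\ell$. At most $K_T$ of the indicators are nonzero, and $EK_T\le2T/L$ for large $T$ by (8). Hölder's inequality and (17) bound the sum by

$$C\,(T/L)^{1-1/m}(T/\ell)^{1/m}\sqrt m\,d(\ell).$$

Choose $m=\log(e^2L/\ell)$. The intervals of length $\ell_0$ satisfy $\sum_J\mathcal V(J)\le CTd(\ell_0)/L$. Telescoping over all levels gives

$$G_s\le\frac CL\sum_{\ell=2^i\le L}d(\ell)\sqrt{\log(e^2L/\ell)}.\tag{19}$$

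In part 1), $d(\ell)\le C\ell^{3/2-\gamma}$, so the sum is $O(L^{3/2-\gamma})$. In part 2), $d(\ell)\le C\log(2\ell)$, so the sum is $O((\log L)^{5/2})$. Lemma 3 gives both upper bounds.

*Lower bounds.* For part 1), use Theorem 2.

For part 2), serve receiver $s$ independently in each slot with probability $\pi_s$ and power $P_s$. Use message size $L$ when $W_s\le0$, and size zero otherwise. A message of size $L$ takes at least $L$ packets. At ACK times, $W_s$ therefore lies between $-L$ and the largest block-size so far.

By the ergodic theorem, the accumulated mutual information per packet tends to $\mu_s>0$. Each codeword accumulates at most $L+1$ units, so the largest block-size up to time $t$ is $o(t)$. Thus $W_s=o(t)$ and (3) holds, while (2) follows from the law of large numbers. Each ACK wastes at most one unit, so $x_s\ge\pi_s(\mu_s-1/L)$. ∎

## Appendix D: Proof of Theorem 5

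Fix a receiver. Let $u_t$ be the conditional mean of $g[t]$ given the samples, and let $\epsilon_t$ be its coordinate variance. The error $g[t]-u_t$ is independent of the samples and of $R$, which together determine all decisions. By (12), $Ee_t\le C\epsilon_t^{k/2}$.

Extend $f$ periodically, and put $\zeta_j=\zeta+2\pi j/L$ and $\tilde f(\zeta)=\sum_{j=0}^{L-1}f(\zeta_j)$. In $L^2(f\,d\zeta/2\pi)$, the samples span the functions of period $2\pi/L$. The projection of $e^{\mathrm it\zeta}$ onto this subspace is

$$\sum_je^{\mathrm it\zeta_j}f(\zeta_j)\big/\tilde f(\zeta).$$

Its squared norm is $\epsilon_t$. Averaging over $t$ cancels the cross terms, and a change of variables gives

$$\frac1L\sum_{t=1}^L\epsilon_t=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{f^2}{\tilde f}\,d\zeta .$$

At least $\omega L/\pi-1$ of the points $\zeta_j$ lie in the Doppler band, where $f\ge2/\omega$. Thus $\tilde f\ge\max(f,cL)$. By (14) with $\lambda=cL$, the integral is $O(\log L/L)$.

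Jensen's inequality now gives $G_s\le C(\log L/L)^{k/2}$. The proof of Lemma 3 applies unchanged and yields the theorem. ∎

## References

[1] Y. Sun, C. E. Koksal, S.-J. Lee, and N. B. Shroff, "Network control without CSI using rateless codes for downlink cellular systems," arXiv:1404.6688.

[2] Y. Sun, C. E. Koksal, K.-H. Kim, and N. B. Shroff, "Scheduling of multicast and unicast services under limited feedback by using rateless codes," arXiv:1404.6683.

[3] C.-p. Li and M. J. Neely, "Exploiting channel memory for multi-user wireless scheduling without channel measurement: Capacity regions and algorithms," arXiv:1003.2675.

[4] S. Murugesan, P. Schniter, and N. B. Shroff, "Multiuser scheduling in a Markov-modeled downlink using randomly delayed ARQ feedback," arXiv:1002.3312.

[5] W. Ouyang, A. Eryilmaz, and N. B. Shroff, "Low-complexity optimal scheduling over correlated fading channels with ARQ feedback," arXiv:1206.1634.

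[6] R. Aggarwal, C. E. Koksal, and P. Schniter, "Joint scheduling and resource allocation in OFDMA downlink systems via ACK/NAK feedback," *IEEE Trans. Signal Process.*, vol. 60, no. 6, 2012.

[7] R. H. Clarke, "A statistical theory of mobile-radio reception," *Bell Syst. Tech. J.*, vol. 47, 1968.

[8] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[9] C. Houdré, V. Pérez-Abreu, and D. Surgailis, "Interpolation, correlation identities, and inequalities for infinitely divisible variables," *J. Fourier Anal. Appl.*, vol. 4, 1998.

[10] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[11] M. S. Taqqu, "Weak convergence to fractional Brownian motion and to the Rosenblatt process," *Z. Wahrsch. Verw. Gebiete*, vol. 31, 1975.

[12] R. Adamczak and P. Wolff, "Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order," *Probab. Theory Relat. Fields*, vol. 162, 2015.

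[13] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Lecture Notes in Mathematics*, vol. 1206. Springer, 1986.

[14] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," in *Proc. AISTATS*, 2016.
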